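\documentclass{article}
\usepackage[hmargin=32mm,vmargin=22mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vw{{\bm w}}\def\vx{{\bm x}}\def\vp{{\bm p}}\def\vr{{\bm r}}
\def\vu{{\bm u}}\def\vq{{\bm q}}\def\ve{{\bm e}}\def\vy{{\bm y}}
\def\vh{{\bm h}}\def\vv{{\bm v}}\def\vg{{\bm\gamma}}
\def\Hb{{\mathbf H}}\def\Ib{{\mathbf I}}\def\Wb{{\mathbf W}}
\def\Sb{{\mathbf S}}\def\Ab{{\mathbf A}}\def\Gb{{\mathbf G}}\def\Zb{{\mathbf Z}}
\def\E{{\mathbb E}}\def\R{{\mathbb R}}\def\cT{{\mathcal T}}\def\cB{{\mathcal B}}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Adaptive Momentum for Stochastic Gradient Descent\\ on Gaussian Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive momentum, such as the Fletcher--Reeves rule of Wang and Ye, aims to give stochastic gradient descent (SGD) the acceleration of the conjugate gradient method. Constant heavy-ball momentum is known to fail at this with small batches. We prove lower bounds for varying and data-dependent momentum. The setting is noiseless least squares with Gaussian features, Hessian $\Hb$, and nonincreasing learning rates of at most $4/\lambda_{\max}$.

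For \emph{every} $\Hb$, every batch size and a generic starting point, every predetermined momentum sequence in $[0,1]$ asymptotically needs $\tr\Hb/\lambda_{\min}$ samples per digit of accuracy, up to logarithmic factors. Plain SGD already achieves this. The underlying finite-time bound also holds, with high probability, for \emph{every adaptive rule}, even one that knows the minimizer. Here the batch size must be at least logarithmic, and the number of iterations must be smaller, by a logarithmic factor, than both an effective rank and the number of eigenvalues at the scale being learned. Momentum above one is allowed, at a cost polynomial in the largest product of consecutive coefficients. An example with two eigenvalues shows that the limit on the number of iterations cannot be removed.
\end{abstract}

\section{Introduction}
Consider the minimization of a risk $f(\vw)=\E\,\mathcal L(\vw;\vx,y)$ over $\vw\in\R^d$ from a stream of data-label pairs $(\vx,y)$. Let $\vr_n$ be the gradient at $\vw_n$ of the average loss on a fresh mini-batch of size $m$. SGD with heavy-ball momentum \cite{polyak} sets $\vp_{-1}=\bm 0$ and iterates
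\begin{equation}\label{eq:sgdm}
\vp_n=\vr_n+\beta_n\vp_{n-1},\qquad \vw_{n+1}=\vw_n-\alpha_n\vp_n .
\end{equation}
The learning rate $\alpha_n$ is commonly fixed or decayed, and $\beta_n$ is commonly a tuned constant.

With exact gradients, the conjugate gradient (CG) method also has the form \eqref{eq:sgdm}. On a quadratic with condition number $\kappa$, it needs $O(\sqrt\kappa)$ iterations per digit, against $O(\kappa)$ for gradient descent. This led Wang and Ye \cite{wy} to keep the usual learning rates and use the Fletcher--Reeves coefficient \cite{fr}
\begin{equation}\label{eq:fr}
\beta_n=\|\vr_n\|^2/\|\vr_{n-1}\|^2 .
\end{equation}
They call the method FRSGD and report faster training of neural networks. Their analysis uses exact gradients, and they ask for stronger results, including results for the stochastic method.

The question behind their proposal is whether some rule for choosing $\beta_n$ can accelerate SGD. We study this question for least squares, where CG is at its best and where other stochastic methods are known to accelerate.

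\subsection{Our Contributions}
All results concern noiseless Gaussian least squares and nonincreasing learning rates. In this summary, $\alpha_0\le4/\lambda_{\max}$ and $\beta_n\in[0,1]$.
\begin{itemize}[leftmargin=*]
\item On every problem and at every batch size, no predetermined schedule improves the per-sample convergence rate of plain SGD by more than logarithmic factors (Theorem~\ref{thm1}). The bound holds at every iteration.
\item The same finite-time bound holds for all adaptive rules, if the batch size is at least logarithmic and the run is short compared with the dimension in the sense of \eqref{eq:dim} (Theorem~\ref{thm2}). This includes FRSGD clipped at one. It also includes unclipped FRSGD for as long as its gradient norm has not risen by a large factor.
\item On a problem with two eigenvalues, and for batch sizes between logarithmic and a small multiple of $d$, the best adaptive rule needs $\min\{d,d\kappa/m\}$ iterations, up to logarithmic factors (Theorems~\ref{thm2} and~\ref{thm3}). Rules are allowed to know the minimizer.
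\end{itemize}

\subsection{Related Works}
Kidambi et al.\ \cite{kidambi} gave a two-dimensional regression problem on which heavy ball with constant parameters cannot improve on SGD. Paquette and Paquette \cite{pp} and Lee et al.\ \cite{lee} reached similar conclusions for small batches in high-dimensional limits. Morwani et al.\ \cite{morwani} proved a finite-dimensional heavy-ball lower bound for arbitrary spectra. These are the closest results. To our knowledge, they and the other existing lower bounds for \eqref{eq:sgdm} on least squares do not cover arbitrary momentum schedules or adaptive rules. Ma and Zhang \cite{ma} treat heavy-ball schedules in a different setting, with exact gradients of general smooth convex functions.

Acceleration is possible by other means. Constant momentum reduces the number of iterations when batches are large \cite{bcw}. Methods that combine a short gradient step with a separate long step reduce the number of samples \cite{jain,liu}. Oscillating long steps also help \cite{agz,kelner}.

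Our proofs borrow three ideas. The loss is described by a Volterra relation, as in \cite{pp}. The heavy-ball map is conformally symplectic \cite{franca}, which underlies identity \eqref{eq:area} below. Uniformity over adaptive rules comes from the small-ball method \cite{km}.

\subsection{Organization}
Section~\ref{sec:alg} defines the problem and the class of algorithms. Section~\ref{sec:theory} states and discusses the theorems, and Section~\ref{sec:end} lists open problems. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. Intervals of time contain only integers, and $|I|$ is the number of elements of $I$.

\section{Algorithm: SGD with Adaptive Momentum}\label{sec:alg}
\subsection{Gaussian Least Squares}
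Let $\vx\sim N(\bm0,\Hb)$, $y=\vx^T\vw^*$ and $\mathcal L=\frac12(\vx^T\vw-y)^2$. Then $f(\vw)=\frac12(\vw-\vw^*)^T\Hb(\vw-\vw^*)$. We use coordinates in which $\Hb$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d>0$, and put $\kappa=\lambda_1/\lambda_d$. The starting point $\vw_0$ is deterministic. For an eigenvalue $\mu$, define
\[
f_\mu(\vw)=\frac12\sum_{\lambda_i\le\mu}\lambda_i(w_i-w_i^*)^2,\qquad
\cT=\frac1\mu\sum_{\lambda_i\ge\mu}\lambda_i,\qquad
\Lambda=\log(3m\cT).
\]
Thus $f_\mu$ is the part of the loss in directions of curvature at most $\mu$.

Our benchmark is plain SGD, with $\beta_n=0$. Write $\vv_n=\vw_n-\vw^*$. If $m\le\tr\Hb/\lambda_1$, then
\[
\E\big[\|\vr_n\|^2\mid\vw_n\big]=\frac{\tr\Hb}{m}\vv_n^T\Hb\vv_n+\Big(1+\frac1m\Big)\|\Hb\vv_n\|^2\le\frac{3\tr\Hb}{m}\vv_n^T\Hb\vv_n .
\]
The learning rate $\alpha=m/(3\tr\Hb)$ therefore gives $\E\|\vv_{n+1}\|^2\le(1-\alpha\lambda_d)\E\|\vv_n\|^2$, and so
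\begin{equation}\label{eq:sgd}
\E f(\vw_n)\le\kappa\exp\Big(-\frac{nm\,\lambda_d}{3\tr\Hb}\Big)f(\vw_0).
\end{equation}

\subsection{Schedules and Adaptive Rules}
A \emph{schedule} is a deterministic sequence $(\alpha_n,\beta_n)$. An \emph{adaptive rule} chooses $(\alpha_n,\beta_n)$ as any measurable function of the mini-batches $0,\dots,n$ and of an independent random seed. In particular, it sees the current mini-batch, as \eqref{eq:fr} does. Schedules and rules may both depend on $\Hb$, $\vw_0$ and $\vw^*$.

For $\Gamma\ge2$, we call a finite or infinite parameter sequence \emph{$\Gamma$-admissible} if
\begin{equation}\label{eq:adm}
\Gamma/\lambda_1\ge\alpha_0\ge\alpha_1\ge\dots>0,\qquad \beta_n\ge0,\qquad
\beta_{k+1}\cdots\beta_j\le\Gamma\quad\text{for all }k<j .
\end{equation}
Any momenta in $[0,1]$ are $4$-admissible with nonincreasing learning rates of at most $4/\lambda_1$. This includes momentum warm-up, all momentum restart schemes, and all constant parameters with $\beta\ge0$ for which deterministic heavy ball converges. For FRSGD, the product in \eqref{eq:adm} telescopes to $\|\vr_j\|^2/\|\vr_k\|^2$.

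\medskip
\noindent{\sc Example 2.1:} Let $d=2D$ and $\Hb=\mathrm{diag}(\Ib_D,\kappa^{-1}\Ib_D)$, and let $\vw_0-\vw^*\ne\bm0$ lie in the second block. Up to logarithmic factors, \eqref{eq:sgd} needs $D\kappa$ samples, while the accelerated method of \cite{jain} needs $D\sqrt\kappa$. So the sampling noise alone does not rule out acceleration here.

\section{Main Theory}\label{sec:theory}
We begin with schedules. No condition on the spectrum or the batch size is needed.

\begin{theorem}\label{thm1}
Consider \eqref{eq:sgdm} on any Gaussian least-squares problem, with any batch size $m\ge1$ and any $\Gamma$-admissible schedule. For every eigenvalue $\mu$ of $\Hb$ and every $n\ge0$,
\begin{equation}\label{eq:main}
\E f(\vw_n)\ \ge\ \frac49\exp\Big(-\Gamma^{C}\Lambda^4\,\frac{nm}{\cT}\Big)f_\mu(\vw_0).
\end{equation}
\end{theorem}

Take $\Gamma=4$ and $\mu=\lambda_d$, and suppose $f_\mu(\vw_0)>0$. Then $\cT=\tr\Hb/\lambda_d$, so the exponent in \eqref{eq:main} matches that of plain SGD in \eqref{eq:sgd} up to a factor $C\Lambda^4$. For a larger $\mu$, the bound is dimension-free: the loss stays above a fixed fraction of $f_\mu(\vw_0)$ for the first $c\cT/\Lambda^4$ samples.

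The theorem also gives the price of the CG rate. If a $4$-admissible schedule converges like $e^{-cn/\sqrt\kappa}$ from such a starting point, then
\[
m\Lambda^4\ \ge\ c\sqrt\kappa\;\tr\Hb/\lambda_1 .
\]
Compared with SGD at batch size $\tr\Hb/\lambda_1$, the factor $\sqrt\kappa$ saved in iterations is spent on larger batches.

The mechanism is as follows. Progress in a flat direction requires a large accumulated step. That step also amplifies the sampling noise in the curved directions. Since the noise is proportional to the loss, this feeds back and makes the loss grow exponentially. The growth cannot be undone for free later, because a large loss sends noise into the flat directions too.

Some bound on $\Gamma$ is necessary. As a fixed learning rate $\alpha$ tends to zero, the $M+1$ momenta $0,1,\dots,1,\eta/(\alpha M)$ reproduce one SGD step of arbitrary length $\eta$ and batch size $Mm$. Such steps solve Example~2.1 with only polylogarithmic dependence on $\kappa$ \cite[Theorem 1.8]{kelner}.

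\subsection{Adaptive Rules}
An adaptive rule can correlate its coefficients with the noise, so the second moments no longer satisfy a closed recursion. The next theorem shows that this freedom does not help in high dimension.

\begin{theorem}\label{thm2}
Consider \eqref{eq:sgdm} on a Gaussian least-squares problem, with any adaptive rule. Let $\mu$ be an eigenvalue of $\Hb$, and let $N\ge1$ satisfy
\begin{equation}\label{eq:dim}
\#\{i:\mu/2<\lambda_i\le\mu\}\ge CN\Lambda,\qquad
\sum_{\lambda_i\ge\mu}\frac{\lambda_i}{\lambda_1}\ge CN\Lambda .
\end{equation}
With probability at least $1-CNe^{-cm}-1/\cT$, the following holds for all $n\le N$ and all $\Gamma\ge2$. If the parameters used in the first $n$ iterations are $\Gamma$-admissible, then
\[
f(\vw_n)\ \ge\ c\,\exp\Big(-\Gamma^{C}\Lambda^4\,\frac{nm}{\cT}\Big)f_\mu(\vw_0).
\]
\end{theorem}

The probability bound is useful once $m\ge C\log(2N)$. The value of $\Gamma$ may be read off from the run. For FRSGD with nonincreasing learning rates, one can take
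\[
\Gamma=\max\Big\{2,\ \alpha_0\lambda_1,\ \max_{k<j<n}\|\vr_j\|^2/\|\vr_k\|^2\Big\}.
\]
Suppose that \eqref{eq:dim} holds and $\alpha_0\le4/\lambda_1$. Then FRSGD can improve the exponent $nm/\cT$ by a polynomial factor only in a run where its gradient norm \emph{rises} by a polynomial factor. If \eqref{eq:fr} is clipped at one, then $\Gamma=4$ in every run.

\subsection{Quadratic Functions with Two Eigenvalues}
In Example~2.1, condition \eqref{eq:dim} limits the run to about $D/\Lambda$ iterations. Shortly after that time, adaptivity can indeed help.

\begin{theorem}\label{thm3}
In Example~2.1, let $C\le m\le\min\{\kappa,cD\}$. There is an adaptive rule, which uses $\Hb$ and $\vw^*$, with constant learning rate $3m/(2D)$ and momenta in $\{0,1\}$, such that for each even $n$,
\[
f(\vw_n)\le C\kappa^{C}e^{-cn/D}f(\vw_0)
\]
with probability at least $0.9-Cne^{-cm}$.
\end{theorem}

This rule is not a practical algorithm, but it shows that Theorem~\ref{thm2} is sharp on the example. Let $C\log(2D\kappa)\le m\le cD$, and count the iterations needed to reduce the loss to a sufficiently small constant fraction of $f(\vw_0)$. Combining \eqref{eq:sgd} with the three theorems gives the following optimal counts, up to powers of $\log(2D\kappa)$.
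\begin{center}
\begin{tabular}{lc}
\hline
Plain SGD, in expectation & $D\kappa/m$\\
Best $4$-admissible schedule, in expectation & $D\kappa/m$\\
Best $4$-admissible adaptive rule, with probability $1/2$ & $\min\{D,\ D\kappa/m\}$\\
\hline
\end{tabular}
\end{center}

\section{Concluding Remarks}\label{sec:end}
On Gaussian least squares with admissible parameters and bounded $\Gamma$, scheduling the momentum saves at most logarithmic factors in samples. Under \eqref{eq:dim}, and with at least logarithmic batch size, the same lower bound applies to every adaptive rule. These results do not address the generalization and robustness effects reported for neural networks in \cite{wy}.

Three questions remain. First, we do not bound $\Gamma$ for unclipped FRSGD. Does the lower bound hold for that method with no dependence on $\Gamma$? Second, what changes with learning-rate warm-up or negative momentum, which \eqref{eq:adm} excludes? Third, can a cheap rule that does not know $\vw^*$ achieve the rate of Theorem~\ref{thm3}?

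\appendix
\section{Proof of Main Theorems}\label{sec:proofs}
We first prove four deterministic lemmas. Theorems~\ref{thm1} and~\ref{thm2} then follow by checking the hypotheses of the last one. We write $X\lesssim Y$ for $X\le\Gamma^CY$. Since $\Gamma\ge2$, this notation also absorbs absolute constants.

\subsection{Deterministic Lemmas}
Fix a horizon $N$, a $\Gamma$-admissible sequence $(\alpha_n,\beta_n)_{n<N}$, numbers $a_n\in[0,2]$ for $n<N$, and numbers $V_0,\dots,V_N\ge0$. In the applications, $V_n$ is twice the loss or twice its expectation. Put
\[
\Pi_{k,j}=\beta_{k+1}\cdots\beta_j,\qquad
S_{n,k}=\sum_{j=k}^{n-1}\alpha_j\Pi_{k,j},\qquad
P(k,n)=\sum_{i=k}^{n-1}S_{n,i}=\sum_{k\le i\le j<n}\alpha_j\Pi_{i,j},
\]
with $\Pi_{k,k}=1$. Then $\vw_n=\vw_0-\sum_{k<n}S_{n,k}\vr_k$. The quantity $P(k,n)$ is the accumulated step on $[k,n)$, and it grows with the interval.

For $\lambda>0$, consider the recursion
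\begin{equation}\label{eq:rec}
q_n=\lambda(a_nx_n+\xi_n)+\beta_nq_{n-1},\qquad x_{n+1}=x_n-\alpha_nq_n,\qquad q_{-1}=0 .
\end{equation}
It is equivalent to $x_n=x_0-\lambda\sum_{k<n}S_{n,k}(a_kx_k+\xi_k)$. Let $\Sb=(S_{n,k})$, which is strictly lower triangular, and let $\Ab=\mathrm{diag}(a_k)$ with $a_N=0$. The solution is
\begin{equation}\label{eq:sol}
x_n=\pi_n(\lambda)x_0-\lambda\sum_{k<n}G_{n,k}(\lambda)\xi_k,
\end{equation}
where
\[
\Gb(\lambda)=\sum_{r\ge0}(-\lambda)^r\Sb(\Ab\Sb)^r,\qquad
\pi_n(\lambda)=1-\lambda\sum_{k<n}G_{n,k}(\lambda)a_k .
\]

\begin{lemma}\label{lem1}
If $\lambda P(k+1,n)\le1/8$, then
\begin{equation}\label{eq:series}
0\le\lambda^r\big(\Sb(\Ab\Sb)^r\big)_{n,k}\le4^{-r}S_{n,k},
\end{equation}
and $\frac12S_{n,k}\le G_{n,k}(\lambda)\le\frac43S_{n,k}$. If $\lambda P(0,n)\le1/8$, then $\pi_n(\lambda)\ge2/3$.
\end{lemma}
\begin{proof}
The matrix entry is the sum of $S_{n,i_r}a_{i_r}S_{i_r,i_{r-1}}\cdots a_{i_1}S_{i_1,k}$ over $k<i_1<\dots<i_r<n$. Since $S_{j,i}\le S_{n,i}$ for $j\le n$, it is at most $S_{n,k}(2P(k+1,n))^r$. This proves \eqref{eq:series}. Summing over $r\ge1$ gives $|G_{n,k}-S_{n,k}|\le S_{n,k}/3$. Finally, $\pi_n\ge1-\frac83\lambda P(0,n)\ge\frac23$.
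\end{proof}

For $\tau\in\{\mu,2\mu,4\mu,\dots\}$, define a band of eigenvalues and its weight by
\[
\cB_\tau=\{i:\tau/2<\lambda_i\le\tau\},\qquad b_\tau=10^{-5}|\cB_\tau|/m .
\]
A nonempty band has $\tau<2\lambda_1\le2\mu\cT$, so there are at most $C\Lambda$ nonempty bands. Put
\[
U_n(\lambda)=\lambda^2\sum_{k<n}G_{n,k}(\lambda)^2V_k .
\]
We call a nonempty band \emph{active} if, for each $n\le N$,
\begin{equation}\label{eq:active}
b_\tau U_n(\lambda_i)\le V_n\quad\text{for all but at most $|\cB_\tau|/12$ indices } i\in\cB_\tau .
\end{equation}
This says that the noise accumulated in the band is visible in the loss.

\begin{lemma}\label{lem2}
Let $\cB_\tau$ be active, $n\le N$ and $\tau P(0,n)>1/8$. Let $k$ be the largest index with $\tau P(k,n)>1/8$, and suppose $V_k,\dots,V_{n-1}>0$. Then
\[
V_n\ \ge\ \frac{b_\tau\tau^2}{16}\sum_{i=k}^{n-1}S_{n,i}^2V_i\ \ge\ \frac{b_\tau}{1024}\Big(\sum_{i=k}^{n-1}\frac1{V_i}\Big)^{-1}.
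\]
\end{lemma}
\begin{proof}
Take an eigenvalue $\lambda\in(\tau/2,\tau]$ for which \eqref{eq:active} holds at time $n$. Since $\tau P(k+1,n)\le1/8$, Lemma~\ref{lem1} gives $G_{n,i}(\lambda)\ge S_{n,i}/2$ for $i\ge k$. This proves the first inequality. The second is the Cauchy--Schwarz inequality together with $\sum_{i\ge k}S_{n,i}>1/(8\tau)$.
\end{proof}

The next lemma is the main step. It limits the accumulated step on any interval where the loss stays within a given range.

\begin{lemma}\label{lem3}
Let $\cB_\tau$ be active, $Z\ge3$ and $b_\tau\ge1/Z$. Let $J=[j_0,j_1)\subset[0,N)$ be an interval on which $1\le V_k\le Z$ and $\tau\alpha_k\ge1/Z$. Then
\[
\tau P(j_0,j_1)\lesssim\Big(1+\frac{|J|}{b_\tau}\Big)\log^2Z .
\]
\end{lemma}
\begin{proof}
Dividing the eigenvalues by $\tau$ and multiplying the learning rates by $\tau$ leaves $U_n$ unchanged. So we may assume $\tau=1$. The band then lies in $(1/2,1]$, and $\alpha_k\le2\Gamma$. Write $b=b_\tau$ and $\rho=1/(2\Gamma)$. Call an interval $I\subset J$ \emph{weakly damped} if $\Pi_{k,j}\ge\rho$ for all $k\le j$ in $I$.

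\smallskip
\emph{Step 1: weakly damped intervals are short.} Let $I$ be nonempty and weakly damped, with $\alpha\le\alpha_k\le4\alpha$ on $I$ for some $\alpha\ge1/Z$. We show that
\begin{equation}\label{eq:coast}
|I|\le\ell(\alpha):=\Gamma^C\Big(\frac1{\sqrt\alpha}+\frac1{b\alpha}\Big)\log Z .
\end{equation}

For an eigenvalue $\lambda$ in the band, run \eqref{eq:rec} with vectors $\vx_n,\vq_n$. Start from $\vx_0=\bm0$ and use the inputs $\bm\xi_n=\sqrt{bV_n}\,\ve_n$, where the $\ve_n$ are orthonormal. By \eqref{eq:sol}, $X_n:=\|\vx_n\|^2=bU_n(\lambda)$. Let $E_n=\|\vx_n\wedge\vq_n\|^2$ be the squared area spanned by $\vx_n$ and $\vq_n$. The recursion gives
\[
\vx_n\wedge\vq_n=\beta_n\,\vx_{n-1}\wedge\vq_{n-1}+\lambda\,\vx_n\wedge\bm\xi_n .
\]
The vectors $\vx_n,\vx_{n-1},\vq_{n-1}$ are orthogonal to $\ve_n$. Hence the two terms are orthogonal, and
\begin{equation}\label{eq:area}
E_n=\beta_n^2E_{n-1}+\lambda^2bV_nX_n .
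\end{equation}
For $n'>n$, the projection of $\vx_{n'}$ onto the span of $\ve_0,\dots,\ve_n$ is a multiple of $\vx_n$ minus $G_{n',n}\vq_n$. Taking its wedge product with $\vx_n$ shows that
\begin{equation}\label{eq:pair0}
X_nX_{n'}\ge G_{n',n}^2E_n .
\end{equation}

Let $n_0=\min I$ and $\tilde E_n=E_n/\Pi_{n_0,n}^2$ for $n\in I$. Here $\rho\le\Pi_{n_0,n}\le\Gamma$. By \eqref{eq:area}, $\tilde E_n$ is nondecreasing on $I$, with
\begin{equation}\label{eq:incr}
\tilde E_n-\tilde E_{n-1}\gtrsim bV_nX_n .
\end{equation}
Set $s=\lceil(32\Gamma\alpha)^{-1/2}\rceil$. If $n,n+s\in I$, then $P(n+1,n+s)\le4\Gamma\alpha(s-1)^2\le1/8$. Lemma~\ref{lem1} gives $G_{n+s,n}\ge\rho\alpha s/2$, so \eqref{eq:pair0} yields
\begin{equation}\label{eq:pair}
X_nX_{n+s}\gtrsim\alpha\tilde E_n .
\end{equation}

Suppose $|I|\ge2+2s(r+1)$ for an integer $r\ge1$. Since $X_{n_0+1}\ge b\alpha^2/4$, inequality \eqref{eq:incr} gives $\tilde E_{n_0+1}\gtrsim b^2\alpha^2\ge Z^{-4}$. After the first two indices of $I$, mark $r+1$ consecutive windows of length $2s$, and split each into $s$ pairs $(n,n+s)$. Call a pair \emph{good} for $\lambda$ if $X_n\le V_n$ and $X_{n+s}\le V_{n+s}$, and \emph{bad} otherwise.

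By \eqref{eq:active}, each pair is bad for at most $1/6$ of the band. By Markov's inequality, at most $2/3$ of the band has more than a quarter of bad pairs in the first $r$ windows. As $2/3+1/6<1$, we can fix one $\lambda$ with at most a quarter of those pairs bad, for which the first pair of the last window is also good.

For this $\lambda$, at least $r/2$ of the first $r$ windows contain at least $s/2$ good pairs. A good pair satisfies $V_nX_n+V_{n+s}X_{n+s}\ge2X_nX_{n+s}$. By \eqref{eq:incr} and \eqref{eq:pair}, each such window multiplies $\tilde E$ by at least $1+\epsilon$, where $\epsilon=\Gamma^{-C}b\alpha s$. The good pair in the last window now gives
\[
Z^2\ge X_nX_{n+s}\gtrsim Z^{-5}(1+\epsilon)^{r/2}.
\]
Thus $r\lesssim(1+1/(b\alpha s))\log Z$. Since $s\lesssim\alpha^{-1/2}$, this proves \eqref{eq:coast}.

\smallskip
\emph{Step 2: the memory is short.} For $j\in J$, put $t_j=\sum_{k=j_0}^j\Pi_{k,j}$, so that $P(j_0,j_1)=\sum_{j\in J}\alpha_jt_j$. The learning rates are nonincreasing. Hence a weakly damped interval in $[j_0,j]$ splits into subintervals on which $\alpha_k\in[4^i\alpha_j,4^{i+1}\alpha_j)$, with $i\ge0$. By Step 1, its length is at most $\sum_i\ell(4^i\alpha_j)\le2\ell(\alpha_j)$.

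Every subinterval of $[j_0,j]$ of length $\lceil3\ell(\alpha_j)\rceil$ therefore contains indices $k<k'$ with $\Pi_{k,k'}<\rho$. If $j-k\ge r\lceil3\ell(\alpha_j)\rceil$, then $\Pi_{k,j}$ splits into $r$ such factors and $r+1$ factors bounded by $\Gamma$. So $\Pi_{k,j}\le\Gamma2^{-r}$. Summing over $k$ gives
\[
t_j\lesssim\Big(\frac1{\sqrt{\alpha_j}}+\frac1{b\alpha_j}\Big)\log Z .
\]
The indices with $\alpha_j\le b^{-2}$ thus contribute $\lesssim(|J|/b)\log Z$ to $\sum\alpha_jt_j$. The other indices form an initial interval $J'$ of $J$, on which
\begin{equation}\label{eq:mem}
t_j\lesssim\alpha_j^{-1/2}\log Z .
\end{equation}

\smallskip
\emph{Step 3: the interval $J'$.} Let $k_0=j_0$, and let $k_{r+1}$ be the least $n$ with $P(k_r,n)>1/8$, when there is one. The points $k_r\in J'$ cut $J'$ into blocks. A block $[k,l]$ has $P(k,l)\le1/8$, so
\[
S_{l,k}^2\le2\sum_{k\le i\le j<l}\alpha_i\Pi_{k,i}^2\,\alpha_j\Pi_{i,j}\le2\Gamma^2\alpha_kP(k,l)\le\Gamma^2\alpha_k .
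\]
Also $t_j\le\sum_{i=k}^j\Pi_{i,j}+t_k\Pi_{k,j}$ for $j\ge k$. With \eqref{eq:mem} and $\alpha_l\le2\Gamma$, this gives
\[
\sum_{j=k}^l\alpha_jt_j\le P(k,l)+t_kS_{l,k}+\alpha_lt_l\lesssim\log Z .
\]

It remains to count the blocks. Suppose $k_r,k_{r+q}\in J'$ and $k_{r+q}-k_r\le b/2048$. We claim that $V_n\ge2^i$ for $k_{r+i}\le n\le k_{r+q}$. This holds for $i=0$. If it holds for $i$ and $k_{r+i+1}\le n\le k_{r+q}$, then the index $k$ of Lemma~\ref{lem2} is at least $k_{r+i}$. That lemma gives
\[
V_n\ge\frac b{1024}\cdot\frac{2^i}{b/2048}=2^{i+1},
\]
which proves the claim. Hence $2^q\le Z$. There are therefore at most $(1+\log_2Z)(1+2048|J|/b)$ blocks, and the lemma follows.
\end{proof}

The last lemma removes the assumption that the loss stays in a given range.

\begin{lemma}\label{lem4}
Let $F>0$, and assume the following.
\begin{enumerate}[label=(\roman*)]
\item The band $\cB_\mu$ is active.
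\item The sum of $\tau|\cB_\tau|$ over the active bands is at least $\mu\cT/2$.
\item $V_n\ge F$ whenever $n\le N$ and $\mu P(0,n)\le1/8$.
\end{enumerate}
Then $V_n\ge Fe^{-\nu n}$ for all $n\le N$, where $\nu=\Gamma^{C_0}\Lambda^4m/\cT$ and $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Suppose not. By shortening the horizon, we may assume that the first failure is at $N$. The hypotheses are homogeneous in $(V,F)$, so we may also assume $Fe^{-\nu N}=1$. Then
\[
V_N<1,\qquad V_k\ge e^{\nu(N-k)}\quad\text{for }k<N .
\]
No constant below depends on $C_0$.

By (iii), $\mu P(0,N)>1/8$, so Lemma~\ref{lem2} applies at time $N$ to every active band. Since $\sum_{k<N}1/V_k\le1/\nu$, it gives
\begin{equation}\label{eq:bnu}
b_\tau\nu\le1024 .
\end{equation}
For the band $\cB_\mu$, we have $b_\mu\ge10^{-5}/m$. The same lemma provides an index $k_0$ with
\begin{equation}\label{eq:slow}
\sum_{k=k_0}^{N-1}S_{N,k}>\frac1{8\mu},\qquad
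\sum_{k=k_0}^{N-1}S_{N,k}^2V_k\le\frac{Cm}{\mu^2}.
\end{equation}

Let $M=C_1\Lambda/\nu$. As $\nu\ge1/\cT$,
\[
\sum_{k<N-M}1/V_k\le(1+1/\nu)e^{-\nu M}\le2\cT e^{-C_1\Lambda}.
\]
Choose the absolute constant $C_1$ large. By the Cauchy--Schwarz inequality and \eqref{eq:slow}, the indices $k_0\le k<N-M$ then contribute at most $1/(16\mu)$ to the first sum in \eqref{eq:slow}. With $k_1=\max\{k_0,\lceil N-M\rceil\}$, we obtain
\begin{equation}\label{eq:prog}
P(k_1,N)\ge\frac1{16\mu},\qquad 1\le N-k_1\le M\le C_1\Lambda\cT .
\end{equation}

Fix an active band, and let $J$ be the initial part of $[k_1,N)$ on which $\tau\alpha_k\ge M^{-2}$. Since $S_{N,k}\ge\alpha_k$, inequality \eqref{eq:slow} gives $1\le V_k\le CmM^4\cT^2$ on $J$. Thus Lemma~\ref{lem3} applies to $J$ with $\log Z\le C\Lambda$. In $\tau P(k_1,N)=\tau\sum_{k_1\le i\le j<N}\alpha_j\Pi_{i,j}$, the terms with $j\notin J$ add up to at most $\Gamma$. By \eqref{eq:prog} and \eqref{eq:bnu},
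\[
\frac{\tau}{16\mu}\le\tau P(k_1,N)\lesssim\Big(1+\frac M{b_\tau}\Big)\Lambda^2\lesssim\frac{\Lambda^3}{b_\tau\nu}.
\]
That is, $\nu\tau|\cB_\tau|\lesssim m\mu\Lambda^3$. Summing over the at most $C\Lambda$ active bands and using (ii), we get $\nu\lesssim\Lambda^4m/\cT$. This is a contradiction if $C_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
Put $\vu_n=\Hb^{1/2}(\vw_n-\vw^*)$, so that $2f(\vw_n)=\|\vu_n\|^2$. Write the features of the $n$th mini-batch as the columns of $\Hb^{1/2}\Zb_n$, where $\Zb_n$ is a standard Gaussian $d\times m$ matrix. With $\Wb_n=\Zb_n\Zb_n^T/m$, we have $\Hb^{1/2}\vr_n=\Hb\Wb_n\vu_n$.

The $i$th coordinate of $\vu_n$ therefore solves \eqref{eq:rec} with $\lambda=\lambda_i$, $a_n=1$ and input $\xi_{n,i}=((\Wb_n-\Ib)\vu_n)_i$. These inputs are martingale differences with conditional variance $(\|\vu_n\|^2+u_{n,i}^2)/m$. Let $V_n=\E\|\vu_n\|^2$. The coefficients in \eqref{eq:sol} are deterministic, so
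\[
V_n\ge\sum_i\pi_n(\lambda_i)^2u_{0,i}^2+\frac1m\sum_iU_n(\lambda_i).
\]
The second term and Markov's inequality show that every nonempty band is active. This gives (i) and (ii) of Lemma~\ref{lem4}. The first term and Lemma~\ref{lem1} give (iii) with $F=\frac49\cdot2f_\mu(\vw_0)$. If $F=0$ there is nothing to prove, and otherwise Lemma~\ref{lem4} gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm2}}
We use Warren's bound in the following form \cite{warren,gj}: $K$ real polynomials of degree at most $\Delta$ in $p\le K$ variables have at most $(8e\Delta K/p)^p$ sign patterns in $\{-,0,+\}^K$. We also use standard symmetrization and concentration inequalities \cite{blm}.

Now let $V_n=\|\vu_n\|^2$, and assume $f_\mu(\vw_0)>0$. Put $K_0=C_2N\Lambda$, with $C_2$ a large absolute constant. We take the constant in \eqref{eq:dim} to be at least $8C_2$. That condition implies $N\le\cT$, and hence $\log(eN)\le\Lambda$.

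\smallskip
\emph{Step 1: a Gaussian representation.} Let $\hat\vu=\vu_n/\|\vu_n\|$, or a fixed unit vector if $\vu_n=\bm0$. This vector is independent of $\Zb_n$. Put $\bm\theta=\Zb_n^T\hat\vu$ and $\chi=\|\bm\theta\|^2$, so that $\chi\sim\chi_m^2$. With an auxiliary independent $\omega\sim N(0,1)$, define
\[
\vg_n=(\Ib-\hat\vu\hat\vu^T)\Zb_n\bm\theta/\sqrt\chi+\omega\hat\vu .
\]
Given the past and $\bm\theta$, this vector is $N(\bm0,\Ib)$. Hence $\vg_0,\vg_1,\dots$ are independent standard Gaussian vectors, and
\begin{equation}\label{eq:rep}
\Wb_n\vu_n=a_n\vu_n+s_n\vg_n,\qquad a_n=\frac{\chi-\omega\sqrt\chi}m,\qquad s_n=\frac{\sqrt{\chi V_n}}m .
\end{equation}
Except with probability $CNe^{-cm}$, we have $a_n\in[0,2]$ and $s_n^2\ge V_n/(2m)$ for all $n<N$. By \eqref{eq:sol},
\begin{equation}\label{eq:coord}
u_{n,i}=\pi_n(\lambda_i)u_{0,i}-\lambda_i\sum_{k<n}G_{n,k}(\lambda_i)s_k\gamma_{k,i}.
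\end{equation}
Put $\sigma_{n,i}^2=\lambda_i^2\sum_{k<n}G_{n,k}(\lambda_i)^2s_k^2$.

\smallskip
\emph{Step 2: no choice of parameters cancels the noise.} Regard $\vartheta=(\alpha_k,\beta_k,a_k,s_k)_{k<N}\in\R^{4N}$ as free variables in \eqref{eq:coord}. Fix $n\le N$ and a band with $K\ge K_0$ elements. Each step of \eqref{eq:rec} raises the degree in $\vartheta$ by at most two. So
\[
Q_i(\vartheta)=1600\,u_{n,i}^2-\sigma_{n,i}^2
\]
is a polynomial of degree at most $4N$.

For fixed $\vartheta$, the $u_{n,i}$ are independent Gaussians with variances $\sigma_{n,i}^2$. Thus $\Pr(Q_i<0)\le2/(40\sqrt{2\pi})<0.02$. For fixed $(\vg_k)$, Warren's bound allows at most $(8eK)^{4N}$ patterns of the $K$ indicators $1\{Q_i<0\}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\sup_\vartheta\#\{i\in\cB_\tau:Q_i(\vartheta)<0\}\le0.02K+2\sqrt{8KN\log(8eK)}\le0.03K .
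\]
The supremum may be taken over rational $\vartheta$, so it is measurable. Changing $(\gamma_{k,i})_{k<N}$ for one $i$ changes it by at most one. By the bounded differences inequality, it is at most $K/24$ except with probability $e^{-cK}$. We take a union bound over $n\le N$ and over all bands with at least $K_0$ elements.

Now insert the parameters of the actual run. At most $K/24$ indices satisfy $u_{n,i}^2>24V_n/K$. Hence, for all but $K/12$ indices in the band,
\begin{equation}\label{eq:sigma}
\frac{U_n(\lambda_i)}{2m}\le\sigma_{n,i}^2\le\frac{38400\,V_n}K .
\end{equation}
Every band with at least $K_0$ elements is therefore active. By \eqref{eq:dim}, this includes $\cB_\mu$. The smaller bands satisfy $\sum\tau|\cB_\tau|\le4K_0\lambda_1\le\mu\cT/2$, while the sum over all bands is at least $\mu\cT$. So (i) and (ii) of Lemma~\ref{lem4} hold.

\smallskip
\emph{Step 3: the initial error.} Let $\vv$ be the normalized projection of $\vu_0$ onto the eigenvectors with $\lambda_i\le\mu$, and define
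\[
Y=\sum_{r\ge0}4^{-r}\Big(\sum_{k<N}\big\langle(\Hb/\mu)^{r+1}\vv,\vg_k\big\rangle^2\Big)^{1/2}.
\]
This is a $\frac43$-Lipschitz function of $(\vg_k)$, and $\E Y\le\frac43\sqrt N$. Hence $Y\le\sqrt{K_0}$ except with probability $e^{-cK_0}$.

Suppose the first $n$ parameter pairs are admissible and $\mu P(0,n)\le1/8$. Expand $\Gb$ in \eqref{eq:coord}, and apply Lemma~\ref{lem1} and the Cauchy--Schwarz inequality. This gives
\[
\sqrt{V_n}\ge\langle\vv,\vu_n\rangle\ge\frac23\sqrt{2f_\mu(\vw_0)}-\mu\Big(\sum_{k<n}S_{n,k}^2s_k^2\Big)^{1/2}Y .
\]
For $i\in\cB_\mu$, Lemma~\ref{lem1} also gives $\mu^2\sum_kS_{n,k}^2s_k^2\le16\sigma_{n,i}^2$. Choosing $i$ as in \eqref{eq:sigma}, we see that the subtracted term is at most $C\sqrt{V_n}$. Thus (iii) holds with $F=cf_\mu(\vw_0)$.

For large $C_2$, the exceptional probabilities in Steps 2 and 3 add up to at most $1/\cT$. None of the exceptional events depends on $\Gamma$. Outside them, Lemma~\ref{lem4} applies with any horizon $n\le N$ up to which the parameters are $\Gamma$-admissible. \qed

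\subsection{Proof of Theorem~\ref{thm3}}
The rule first raises the loss in the curved block, which creates large noise in the flat block. It then applies a stochastic gradient a second time whenever that noise points toward the minimizer.

Let $\alpha=3m/(2D)$, and split $\vy=\Hb^{-1/2}(\vw-\vw^*)=\vy^++\vy^-$ into its first and second blocks. Then $\vu=\Hb\vy$. Put $A=\|\vy^+\|^2$, $L=\|\vy^-\|^2$ and $V=\|\vu\|^2=A+L/\kappa^2$. A \emph{round} consists of two iterations, with momenta $0$ and $\beta\in\{0,1\}$. It maps $\vy$ to
\begin{equation}\label{eq:round}
\vy-\alpha\big((1+\beta)\vh+\vh'\big),\qquad \vh=\Wb\vu,\qquad \vh'=\Wb'(\vu-\alpha\Hb\vh),
\end{equation}
where $\Wb,\Wb'$ come from the two mini-batches. Let $R=mV/(\delta^2L)$, with an absolute constant $\delta\in(0,1]$ fixed below. The rule takes $\beta=1$ if $R<1$, and $\beta=0$ if $R>2$. If $1\le R\le2$, it takes $\beta=1$ exactly when $\langle\vy^-,\vh\rangle>0$. We call this last case a \emph{selecting} round.

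\smallskip
\emph{Step 1: the drift of $L$.} Condition on a state with $R\le3$. Both $\langle\vy^-,\vh\rangle$ and $\langle\vy^-,\vh'\rangle$ have nonnegative mean. Moreover,
\[
\alpha^2\E\big(\|\vh\|^2+\|\vh'\|^2\big)\le C\alpha^2VD/m\le C\delta^2L/D .
\]
The variable $\langle\vy^-,\vh\rangle$ is a quadratic polynomial in Gaussians, with variance at least $LV/m$. Its centered fourth moment is at most $C$ times its squared variance. H\"older's inequality then shows that its positive part has mean at least $c\sqrt{LV/m}$. In a selecting round, $\alpha\sqrt{LV/m}\ge\delta L/D$. Expanding the square in \eqref{eq:round}, we obtain absolute constants $c_3,C_3$ with
\begin{equation}\label{eq:drift}
\E L_{\rm new}\le L\exp\Big(\frac{C_3\delta^2-c_3\delta\,1\{\text{selecting}\}}D\Big).
\end{equation}
Fix $\delta=\min\{1,c_3/(40C_3)\}$.

\smallskip
\emph{Step 2: selecting rounds are frequent.} Fix a small absolute $\epsilon>0$, and then take $m$ large and $m/D$ small. By \eqref{eq:rep} and Gaussian tail bounds, the following hold in a round except with probability $Ce^{-cm}$:
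\begin{itemize}[leftmargin=*]
\item $|\langle\vy^\pm,\vh-\vu\rangle|$ and $|\langle\vy^\pm,\vh'-\vu\rangle|$ are at most $\epsilon\|\vy^\pm\|\sqrt V$;
\item each block of $\vh$ and of $\vh'$ has squared norm within a factor $1\pm\epsilon$ of $VD/m$;
\item the first blocks of $\vh$ and $\vh'$ have inner product at most $\epsilon VD/m$ in absolute value.
\end{itemize}
For $\vh'$ we have used that $\|\alpha\Hb\vh\|^2\le C\alpha V$. Call such a round \emph{typical}.

In a typical round with $R\le3$, expanding \eqref{eq:round} gives
\begin{align*}
A_{\rm new}-A&=\alpha\big[(3+\tfrac92\beta)V-(4+2\beta)A+O(\epsilon V)\big],\\
|L_{\rm new}-L|&\le C\alpha(\sqrt{LV}+V)\le\epsilon\alpha L .
\end{align*}
Since $A\le V$, a typical round with $\beta=1$ increases $\log R$ by an amount in $[\alpha,8\alpha]$. The choice $\beta=0$ is made only when $R\ge1$. In that case $m\le\kappa$ gives $L/\kappa^2\le V/(\delta^2m)\le\epsilon V$. So a typical round with $\beta=0$ decreases $\log R$ by an amount in $[\alpha/2,2\alpha]$.

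Initially $R=m/(\delta\kappa)^2\in[\kappa^{-2},1)$. As long as all rounds are typical, $R$ therefore stays below $3$. The first selecting round comes after at most $j_0=\lceil2\alpha^{-1}\log\kappa\rceil$ rounds. From then on, at least one round in every twenty is selecting.

\smallskip
\emph{Step 3: conclusion.} Let $L_j$ and $V_j$ be the values after $j$ rounds, and let $N_j$ count the selecting rounds among them. By \eqref{eq:drift},
\[
L_j\exp\big((c_3\delta N_j-C_3\delta^2j)/D\big)\,1\{\text{the first $j$ rounds are typical}\}
\]
is a nonnegative supermartingale. On the typical event, $N_j\ge(j-j_0)/20$. Markov's inequality shows that, with probability at least $0.9-Cje^{-cm}$,
\[
V_j\le L_j\le10L_0\exp\big(-c_3\delta(j-2j_0)/(40D)\big).
\]
Finally, $L_0=\kappa^2V_0$ and $j_0\le CD\log\kappa$. Taking $j=n/2$ completes the proof. \qed

\end{document}
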